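\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\tO}{\tilde{O}}

\begin{document}

\title{On the Iteration Count of a Multiplicative Algorithm for Bayesian D-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, on a continuous region or a fine grid, the multiplicative algorithm for Bayesian D-optimal designs needs asymptotically an explicit multiple of $1/\epsilon$ iterations to reach tolerance $\epsilon$.  For the basic algorithm, in each of the two main regimes, the multiple depends only on the number of parameters and the dimensions of the faces that carry the optimal design.  Merging the clusters of an unconverged iterate squares its error, up to logarithms, and can outperform every design on the grid.
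\end{abstract}

\section{Introduction}
The multiplicative algorithm of Silvey, Titterington and Torsney (1978) is a standard tool for finding approximate D-optimal designs.  Dette, Pepelyshev and Zhigljavsky (2008) propose an overrelaxed version and apply it to Bayesian D-optimality (Chaloner and Larntz 1989), and Yu (2010a) proves that it never decreases the Bayesian criterion.  The design space is usually a grid laid over a continuous region.  In the logistic regression example of Yu (2010a), the basic algorithm takes 929 iterations to reach tolerance $10^{-3}$, and the design reported at this tolerance spreads one support point over five adjacent grid points.  We ask where the number 929 comes from, and whether the spread is of any use.

Existing theory does not answer either question.  The linear convergence rate of Yu (2010b) describes a fixed grid at a later stage, when adjacent points have been told apart.  For D-optimality on $n$ points, the criterion error after $t$ basic iterations is $O(t^{-1}\log n)$ (Cohen, Cousins, Lee and Yang 2019; Zhao 2022; Chu and Li 2026), a bound that becomes void as the grid is refined.  On continuous spaces, Chung and Lindsay (2015) study convergence of the EM algorithm for a mixing distribution, which is the one-parameter case, and Chizat (2022) obtains the bound $O(t^{-1}\log t)$ for the related method of entropic mirror descent.  We know of no result that gives the iteration count itself.

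Under nondegeneracy conditions, we find the exact first order behavior of both the criterion error and the stopping statistic.  Neither contains a logarithm.  For example, take $m$ parameters, an interval with grid spacing $h$, and an optimal design with both interior and boundary support.  The basic algorithm stops after about $m/\epsilon$ iterations if $h\ll\epsilon$, and after about $m/(2\epsilon)$ iterations if $h^2\ll\epsilon\ll h$, whatever the model, the prior and the starting density.  The second formula gives 1000 in Yu's example.  We also show that the spread is informative: at a suitable time the cluster means locate the true support points to within nearly $h^2$.  Finally, when several designs are optimal, the algorithm on the continuous region selects one whose support points have the largest average face dimension.

The main tools are Laplace's method and a potential function.  If every iteration multiplied the design density by the same function $e^{-\ell(x)}$, the $t$th density would be proportional to $e^{-t\ell(x)}$, and the classical equipartition rule would apply: each quadratic direction at a minimum of $\ell$ contributes $1/2$ to the mean of $t\ell$, and each linear direction contributes $1$.  (See Hwang 1980 for the limits of such densities.)  The multiplier, however, depends on the current design.  A bound of order $t^{-1}\log t$ on the criterion error still allows this feedback to move a cluster by more than its width.  To exclude that, we adapt the Kullback--Leibler argument of Csisz\'{a}r and Tusn\'{a}dy (1984).  The divergence from the optimal design to a density is infinite, so we use a renormalized version that is bounded below.  The monotonicity theorem of Yu (2010a) then turns bounds on sums over iterations into statements about a single iterate.

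Section~2 states the results and compares them with Yu's example.  Section~3 contains the proofs.

\section{Theoretical Results and Illustration}
Let the design region be $\X=[0,1]^k$, and let $A(x,\theta)$ be the nonnegative definite $m\times m$ information matrix of an observation at $x$.  A design $\xi$ is a probability measure on $\X$.  Given a prior $\Pi$, write $M(\xi,\theta)=\int A(x,\theta)\dd\xi(x)$ and
$$\phi(\xi)=\int\log\det M(\xi,\theta)\dd\Pi(\theta),\qquad
d(x,\xi)=\int \tr\left(M^{-1}(\xi,\theta)A(x,\theta)\right)\dd\Pi(\theta).$$
When $1/h$ is a positive integer, let $\X_h=\{0,h,\ldots,1\}^k$, and let $\mu_h$ put mass $h^k$ at each point of $\X_h$.  We also allow $h=0$, with $\X_0=\X$ and $\mu_0$ Lebesgue measure.  Fix $a\in[0,1]$ and a positive $C^2$ function $f$ on $\X$.

\medskip
\noindent {\bf Algorithm~I}
\begin{description}
\item
Start from the design $\xi_0$ proportional to $f\mu_h$.
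\item
Given $\xi_t$, put
\begin{equation}
\label{alg}
\dd\xi_{t+1}(x)=\frac{d(x,\xi_t)-\alpha_t}{m-\alpha_t}\dd\xi_t(x),\qquad
\alpha_t=\frac{a}{2}\min_{x\in\X_h}d(x,\xi_t).
\end{equation}
\item
The iteration count is $T(\epsilon,h)=\min\{t:\ \max_{x\in\X_h}d(x,\xi_t)\leq m+\epsilon\}$.
\end{description}

The basic algorithm is the case $a=0$.  By Theorem~1 and Remark~1 of Yu (2010a), on a finite design space (\ref{alg}) gives $\phi(\xi_{t+1})\geq\phi(\xi_t)$ whenever $\phi(\xi_t)$ is finite.  We use the following conditions.
\begin{description}
\item[(C1)]
$A(x,\theta)$ is measurable in $\theta$ and three times continuously differentiable in $x$.  It and these derivatives are bounded uniformly in $(x,\theta)$.
\item[(C2)]
$\phi$ is finite at the uniform distribution on $\X$.  For each real $c$, the inverse $M^{-1}(\xi,\theta)$ is bounded uniformly over all $\theta$ and all $\xi$ with $\phi(\xi)\geq c$.
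\end{description}
Given (C1), the second part of (C2) holds if $\theta$ ranges over finitely many atoms of $\Pi$.  It also holds if $A(x,\theta)=\omega(x,\theta)B(x)$ with a scalar $\omega$ bounded away from $0$ and $\infty$, as in logistic regression with a compactly supported prior.

Let $\hat\phi$ be the maximum of $\phi$ over all designs on $\X$; ``optimal'' always refers to $\X$ rather than the grid.  By strict concavity, all optimal designs have the same information matrix $\hat M(\theta)$ almost surely, and hence the same function $\hat d(x)$.  By the equivalence theorem (Whittle 1973), a design is optimal if and only if $\max_x d(x,\xi)=m$, and it is then supported on $\{\hat d=m\}$.

Suppose $\{\hat d=m\}=\{x_1,\ldots,x_J\}$.  Let $p_j$ be the number of coordinates of $x_j$ in $(0,1)$, i.e., the dimension of its face.  Near $x_j$ we use coordinates $(y,z)\in\mathbb{R}^{p_j}\times[0,\infty)^{k-p_j}$, where $y$ is the displacement along the face and $z$ is the displacement into the cube.  Define
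$$\tau=m-\frac{a}{2}\min_{x\in\X}\hat d(x),\qquad
Q_j=-\frac{\nabla_y^2\hat d(x_j)}{\tau},\qquad b_j=-\frac{\nabla_z\hat d(x_j)}{\tau}.$$
\begin{description}
\item[(C3)]
The set $\{\hat d=m\}$ is finite, each $Q_j$ is positive definite, and each entry $b_{jl}$ of $b_j$ is positive.
\item[(C4)]
The functions $A(x_j,\cdot)$ are linearly independent in $L^2(\Pi)$, and the optimal design, which is then unique, has weights $\hat w_j>0$ for all $j$.
\end{description}
Our first result is expressed through the nonincreasing functions
$$\kappa_j(s)=\frac{p_j}{2}+\sum_{l=1}^{k-p_j}\frac{sb_{jl}}{\exp(sb_{jl})-1},\qquad
\kappa_j(0)=k-\frac{p_j}{2},\qquad \kappa_j(\infty)=\frac{p_j}{2}.$$

\begin{theorem}
\label{thm1}
Assume (C1)--(C4).  As $t\to\infty$ and $th^2\to0$, with $h=0$ allowed,
\begin{align}
\label{gap}
t\left\{\hat\phi-\phi(\xi_t)\right\}&=\tau\sum_j\hat w_j\kappa_j(th)+o(1),\\
\label{stat}
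t\left\{\max_{x\in\X_h}d(x,\xi_t)-m\right\}&=\tau\max_j\kappa_j(th)+o(1).
\end{align}
If $\epsilon\to0$, $h^2/\epsilon\to0$ and $h/\epsilon\to\gamma\in[0,\infty]$, then
\begin{equation}
\label{count}
\epsilon\,T(\epsilon,h)\to
\begin{cases}
\tau\max_j\,(k-p_j/2), & \gamma=0,\\
\tau\max_j\,p_j/2, & \gamma=\infty.
\end{cases}
\end{equation}
For $0<\gamma<\infty$ the limit is the unique solution $s$ of $s=\tau\max_j\kappa_j(\gamma s)$.
\end{theorem}

When $a=0$ we have $\tau=m$, so that the limits (\ref{count}) involve only dimensions.  Overrelaxation multiplies them by $\tau/m$, as the step length argument of Yu (2010a) suggests.  Since $k/2\leq\kappa_j(0)\leq k$, the stopping rule on the continuous region is nearly tight: the true error at stopping lies asymptotically between $\epsilon/2$ and $\epsilon$.

The proof shows that the cluster at $x_j$ is Gaussian with width of order $t^{-1/2}$ along its face, and exponential (geometric on a grid) with scale of order $t^{-1}$ across it.  On a grid, the second kind of spread disappears at times of order $h^{-1}$, well before the first.  This accounts for the two regimes.  To first order the error (\ref{gap}) is due entirely to the spread, which suggests removing it.  Merging nearby support points is an old device (Fedorov 1972), and Theorem~\ref{thm2} measures what it gains here.

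Fix disjoint neighborhoods $U_j$ of the $x_j$ in $\X$.  Put $W_j=\xi_t(U_j)$, and let $E_j$ denote expectation under $\xi_t$ conditioned on $U_j$.  Let $\tilde x_j$ have local coordinates $(E_jy,0)$; this is the cluster mean projected onto the face.  The {\it merged design} $\tilde\xi_t$ puts weights proportional to $W_j$ at the points $\tilde x_j$.

\begin{theorem}
\label{thm2}
Assume (C1)--(C4).  There are constants $C$ and $t_0$ such that, whenever $t\geq t_0$ and $th^2\log^2t\leq1$,
$$\max_j\left(|\tilde x_j-x_j|+|W_j-\hat w_j|\right)\leq\frac{(\log t)^C}{t},\qquad
\hat\phi-\phi(\tilde\xi_t)\leq\frac{(\log t)^C}{t^2}.$$
\end{theorem}

At the largest admissible $t$, the support points are found to within $h^2$ and the criterion to within $h^4$, up to logarithms.  By contrast, every design on $\X_h$ has a criterion error of order at least $h^2$, unless the grid happens to pass very close to all the $x_j$ (Remark~1).  Stopping early and merging can therefore be far more accurate than solving the grid problem exactly.

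Condition (C4) excludes problems with several optimal designs.  On the continuous region we can drop it and say which design is found.

\begin{theorem}
\label{thm3}
Assume (C1)--(C3) and $h=0$.  Then $\xi_t$ converges weakly to an optimal design whose weights $\hat w$ maximize $\sum_j w_jp_j$ among all optimal designs.  Its support contains that of every other maximizer, and (\ref{gap}) holds.  If all $\hat w_j>0$, then (\ref{stat}) and the first case of (\ref{count}) hold as well.
\end{theorem}

We close this section with three examples.  The first is the logistic model of Yu (2010a), with $m=2$, a prior on 25 points, and 30 grid points in an interval.  At $\epsilon=10^{-3}$ the design reported there (for $a=1$) has one atom at each end and an interior cluster with weights
$$0.006,\quad 0.073,\quad 0.114,\quad 0.035,\quad 0.003.$$
The boundary clusters have collapsed and the interior one has not, which is the pattern of the regime $\gamma=\infty$.  Theorem~\ref{thm1} suggests the count $\tau/(2\epsilon)$, which equals 1000 at $a=0$ and is linear in $a$.  Table~1 is consistent with both features.  At $\epsilon=10^{-4}$ a single point carries 88\% of the interior cluster, so $th^2$ is no longer small, and the reported count of 4112 for $a=0$ falls well below $10^4$.  This comparison is only an illustration, as we have not verified (C3) and (C4) for this model.

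\begin{table}
\caption{Iteration counts reported by Yu (2010a) for $\epsilon=10^{-3}$.}
\begin{center}
\begin{tabular}{r|rrrrr}
\hline
$a$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $1$\\
\hline
reported count & 929 & 823 & 718 & 613 & 507\\
line through the end values & 929 & 823.5 & 718 & 612.5 & 507\\
\hline
\end{tabular}
\end{center}
\end{table}

Next consider polynomial regression of degree $m-1\geq2$ on $[-1,1]$.  Here $m-\hat d(x)$ is a positive multiple of $(1-x^2)P_{m-1}'(x)^2$, where $P_{m-1}$ is the Legendre polynomial, and the optimal design has equal weights at its $m$ distinct zeros (Guest 1958).  Hence (C1)--(C4) hold.  For $a=0$ and $h=0$ we get $\hat\phi-\phi(\xi_t)\sim(m+2)/(2t)$ and $T\sim m/\epsilon$.  For $h^2\ll\epsilon\ll h$ we get $T\sim m/(2\epsilon)$.

Finally, let $k=1$, $m=2$ and
$$A(x)=\omega(x)\binom{\cos\pi x}{\sin\pi x}\binom{\cos\pi x}{\sin\pi x}^{\!\top},\qquad
\omega(x)=1-x\prod_{i=1}^3\left(x-\frac i4\right)^2.$$
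Then $\hat d=2\omega$, and the optimal designs put weights $(s,\frac12-s,s,\frac12-s)$, $0\leq s\leq\frac12$, at $0,\frac14,\frac12,\frac34$.  By Theorem~\ref{thm3} the algorithm with $h=0$ selects $s=0$.  On a fine grid containing the four points, the product of their weights never decreases (Lemma~\ref{lem2}), so all four survive.  Thus the limits $t\to\infty$ and $h\to0$ do not commute.

\section{Asymptotics of Algorithm~I}
Throughout this section (C1)--(C3) hold and $h\geq0$ is sufficiently small.  The positive constants $c$ and $C$, and those implied by $O(\cdot)$, do not depend on $t$ or $h$.  The notation $\tO(\cdot)$ allows an extra power of $\log t$.  We suppress $\theta$ and write
$$d_t=d(\cdot,\xi_t),\qquad \rho_t=\frac{d_t-\alpha_t}{m-\alpha_t},\qquad
f_t=\frac{f\rho_0\cdots\rho_{t-1}}{\int f\dd\mu_h},\qquad g_t=\hat\phi-\phi(\xi_t).$$
The functions $d_t,\rho_t,f_t$ are defined on all of $\X$, even when $h>0$, and $\xi_t=f_t\mu_h$.  Since $\int d_t\dd\xi_t=m$, we have $0\leq\alpha_t\leq m/2$.  Put $\hat\alpha=m-\tau$; by (C3), $2\hat\alpha<m$.

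Lemma~\ref{lem1} carries Yu's theorem over to $h=0$.

\begin{lemma}
\label{lem1}
The sequence $g_t$ is nonincreasing, and the eigenvalues of $M(\xi_t)$ lie in $[c,C]$.  For fixed $t$, as $h\to0$, the quantities $f_t$, $d_t$ and $g_t$ converge uniformly to their counterparts at $h=0$.
\end{lemma}

\begin{proof}
At $h=0$ we have $M(\xi_0)\geq cI$ by (C2) and the positivity of $f$.  By (C1), Riemann sums converge uniformly in $\theta$, so $\phi(\xi_0)\geq-C$ for small $h$.  For $h>0$, Yu's theorem gives monotonicity, and (C1)--(C2) give the eigenvalue bounds.  If $f_t$ converges uniformly as $h\to0$, then so do $M(\xi_t)$, $d_t$, $\alpha_t$ and $f_{t+1}$.  The last claim follows by induction, and the first two pass to the limit.
\end{proof}

For symmetric matrix functions of $\theta$, define $\langle B,B'\rangle=\int\tr(\hat M^{-1}B\hat M^{-1}B')\dd\Pi$, with norm $\|\cdot\|$.  Put
$$\Delta_t=M(\xi_t)-\hat M,\qquad e_t=\|\Delta_t\|,\qquad
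L_t=\int(m-\hat d)\dd\xi_t=-\langle\hat M,\Delta_t\rangle\geq0.$$
With $M=M(\xi_t)$ we have the identity
\begin{equation}
\label{res}
M^{-1}=\hat M^{-1}-\hat M^{-1}\Delta_t\hat M^{-1}+\hat M^{-1}\Delta_tM^{-1}\Delta_t\hat M^{-1}.
\end{equation}
Together with Lemma~\ref{lem1} it gives
\begin{equation}
\label{exp}
\begin{gathered}
\|d_t-\hat d\|_{C^2}\leq Ce_t,\qquad |\alpha_t-\hat\alpha|\leq C(e_t+h),\\
\|d_t-\hat d+\langle A(\cdot),\Delta_t\rangle\|_{C^1}\leq Ce_t^2.
\end{gathered}
\end{equation}
Lemma~\ref{lem1} also gives $c\hat d\leq d_t\leq C$.  Moreover $g_t-L_t=\int\sum_i(\lambda_i-1-\log\lambda_i)\dd\Pi$, where $\lambda_i$ are the eigenvalues of $\hat M^{-1}M$.  Hence
\begin{equation}
\label{gl}
ce_t^2\leq g_t-L_t\leq Ce_t^2.
\end{equation}
Let $\W=\{w\geq0:\ \sum_jw_j=1,\ \sum_jw_jA(x_j)=\hat M\ \text{a.s.}\}$ be the polytope of optimal weights.

Lemma~\ref{lem2} bounds the growth of the density at the optimal support points.  The convexity of the function $F$ in its proof is the observation behind Lemma~3 of Yu (2010a), which is credited there to Dette et al.\ (2008).

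\begin{lemma}
\label{lem2}
If $\hat w\in\W$ and $2\alpha_t\leq\min_jd_t(x_j)$, then
$$\sum_j\hat w_j\log\rho_t(x_j)\geq\frac{L_t}{m-\alpha_t}+c\,e_t^2\,(e_t+m-2\alpha_t).$$
\end{lemma}

\begin{proof}
Drop the index $t$ and write $d_j=d_t(x_j)$.  Define
$$R=\int\tr(\hat M^{-1}\Delta M^{-1}\Delta)\dd\Pi,\qquad S=\sum_j\hat w_j\frac{(d_j-m)^2}{d_j}.$$
Then $ce^2\leq R\leq Ce^2$, and (\ref{res}) yields $\sum_j\hat w_j(d_j-m)=L+R$.  Since $d_j-m=-\int\tr(M^{-1}\Delta\hat M^{-1}A(x_j))\dd\Pi$, the Cauchy--Schwarz inequality gives
$$(d_j-m)^2\leq d_j\int\tr\left(\hat M^{-1}\Delta M^{-1}\Delta\hat M^{-1}A(x_j)\right)\dd\Pi.$$
Therefore $S\leq R$.

The function $F(u)=u\log\{(u-\alpha)/(m-\alpha)\}$ has $F(m)=0$, $F'(m)=m/(m-\alpha)$, and $F''(u)=(u-2\alpha)/(u-\alpha)^2\geq c(u-2\alpha)$ between $m$ and $d_j$.  By Taylor's formula with integral remainder,
\begin{align*}
F(d_j)-\frac{m(d_j-m)}{m-\alpha}&\geq c(d_j-m)^2\left(\frac{m-2\alpha}{3}+\frac{d_j-2\alpha}{6}\right)\\
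&\geq\frac c6(d_j-m)^2\left(m-2\alpha+|d_j-m|\right).
\end{align*}
Multiply by $\hat w_j/d_j$ and sum.  Using $m(d_j-m)/d_j=d_j-m-(d_j-m)^2/d_j$, the bound $d_j\geq c$, and Jensen's inequality, we get
$$\sum_j\hat w_j\log\rho_t(x_j)\geq\frac{L+R-S}{m-\alpha}+c\left\{(m-2\alpha)S+S^{3/2}\right\}.$$
One of $R-S$ and $S$ is at least $R/2$.  The claim follows because $e$ is bounded.
\end{proof}

Near $x_j$ put $\sigma=|y|^2+|z|$ and $\ell=-\log\{(\hat d-\hat\alpha)/\tau\}$.  By Taylor's formula, both $\ell$ and $(m-\hat d)/\tau$ equal
\begin{equation}
\label{taylor}
\tfrac12y^\top Q_jy+b_j^\top z+O(\sigma^{3/2}).
\end{equation}
We take $U_j$ to be a box so small that both functions lie between $c\sigma$ and $C\sigma$ on it.  This loses no generality in Theorem~\ref{thm2}, because the mass outside these boxes will turn out to be exponentially small.  Since $2\alpha_t\leq d_t(x)+Ch$ for every $x$, we have $\rho_t\geq c$ on $U_j$.  By (\ref{exp}), the function $u_t=\log f_t+t\ell$ thus satisfies
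\begin{equation}
\label{ut}
\|u_t\|_{C^2(U_j)}\leq C+C\sum_{s<t}(e_s+h).
\end{equation}
This function is the accumulated feedback.  Lemma~\ref{lem3} gives a first bound on it.

\begin{lemma}
\label{lem3}
There is $t_0$ such that, for $t\geq t_0$, $th^2\leq1$ and $\hat w\in\W$,
$$g_t\leq\frac{C\log t}{t},\qquad \|u_t\|_{C^2(U_j)}\leq C\sqrt{t\log t},\qquad 1-\sum_jW_j\leq Ce^{-ct},$$
and
\begin{equation}
\label{grow}
\sum_j\hat w_j\log\rho_t(x_j)\geq L_t/\tau+ce_t^2-\tO(t^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{ut}), $\|\log f_t\|_{C^2(U_j)}\leq Ct$.  Consider the box $0\leq\pm y_i\leq t^{-1/2}$, $0\leq z_l\leq t^{-1}$, with signs chosen so that $y^\top\nabla_y\log f_t(x_j)\geq0$ on it.  For large $t$ it lies in $U_j$, and $f_t\geq cf_t(x_j)$ there.  Its $\mu_h$-measure is at least $ct^{-k}$, because $h\leq t^{-1/2}$ and $z_l=0$ is a grid value.  As $\xi_t$ has total mass one, $f_t(x_j)\leq Ct^k$.  Hence
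\begin{equation}
\label{sum}
\sum_{s<t}\sum_j\hat w_j\log\rho_s(x_j)\leq C\log t.
\end{equation}

If $h=0$, Lemma~\ref{lem2} applies at every step, so $\sum_{s<t}(L_s+e_s^3)\leq C\log t$.  By (\ref{gl}) and monotonicity, $g_t\to0$.  By Lemma~\ref{lem1}, we can then make $g_s$ as small as we wish for all $s\geq t_1$ and $h\leq h_1$, by choosing first $t_1$ and then $h_1>0$.  In view of (\ref{exp}), (\ref{gl}) and $2\hat\alpha<m$, we may arrange that for such $s$ and $h$
$$2\alpha_s\leq\min_jd_s(x_j),\qquad 2\alpha_s\leq m-c,\qquad \rho_s\leq1-c\ \text{ outside }\textstyle\bigcup_jU_j.$$
The last inequality bounds $1-\sum_jW_j$.  The first two, with Lemma~\ref{lem2}, (\ref{gl}) and (\ref{sum}), give $\sum_{s<t}g_s\leq C\log t$, since the terms with $s<t_1$ are bounded.  Monotonicity yields the bound on $g_t$, and (\ref{ut}) with the Cauchy--Schwarz inequality yields the bound on $u_t$.  Finally, (\ref{grow}) follows from Lemma~\ref{lem2}, because $L_t|\alpha_t-\hat\alpha|=\tO(t^{-3/2})$.
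\end{proof}

From now on $t\geq t_0$ and $th^2\leq1/t_0$, where $t_0$ is enlarged as needed.  Define
$$\delta_t=t^{-1/3}+th^2,\qquad \eta_j=\nabla_yu_t(x_j),\qquad \zeta_j=(tQ_j)^{-1/2}\eta_j,$$
$$Z_j(t)=\det\left(\frac{tQ_j}{2\pi}\right)^{-1/2}\prod_l\frac{h}{1-\exp(-thb_{jl})},$$
where the factors of the product are $1/(tb_{jl})$ if $h=0$.  The vector $\zeta_j$ is the displacement of the $j$th cluster in units of its width.  So far we know only that $|\zeta_j|^2=O(\log t)$.  Lemma~\ref{lem4} is Laplace's method with this displacement retained.

\begin{lemma}
\label{lem4}
We have $E_j\sigma^2=\tO(t^{-2})$ and
\begin{align}
\label{mass}
\log W_j&=\log\{f_t(x_j)Z_j(t)\}+\tfrac12|\zeta_j|^2+O(\delta_t),\\
\label{energy}
tE_j(m-\hat d)/\tau&=\kappa_j(th)+\tfrac12|\zeta_j|^2+O\left(\delta_t(1+|\zeta_j|)\right).
\end{align}
If $th^2\log^2t\leq1$, then also
\begin{equation}
\label{mean}
E_jy=Q_j^{-1}\eta_j/t+\tO(1/t).
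\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$ from $p,Q,b,\eta,\zeta$.  Extend $\mu_h$ to $\mathbb{R}^p\times[0,\infty)^{k-p}$, continuing the lattice if $h>0$, and let $P$ be the probability measure proportional to $\psi\mu_h$, where
$$\psi(y,z)=\exp\left(\eta^\top y-\tfrac t2y^\top Qy-tb^\top z\right).$$
Under $P$, the vector $y$ and the $z_l$ are independent.  Each $z_l$ is geometric or exponential, and
$$E_P(tb^\top z)=\kappa_j(th)-p/2,\qquad E_P|tz|^2\leq C.$$
The vector $Y=(tQ)^{1/2}y-\zeta$ is standard normal if $h=0$.  Otherwise it has weights proportional to $e^{-|Y|^2/2}$ on a translate of the lattice $h(tQ)^{1/2}\mathbb{Z}^p$.  The dual lattice is $h^{-1}(tQ)^{-1/2}\mathbb{Z}^p$.  By Poisson summation, the normalizing constant (times the cell volume) and the moments of $Y$ up to order four differ from their Gaussian values by $O(\nu)$, where $\nu=\exp\{-c/(th^2)\}$, uniformly in the translation.  Consequently
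\begin{gather*}
\int\psi\dd\mu_h=Z_j(t)e^{|\zeta|^2/2}\{1+O(\nu)\}\geq ct^{-k},\qquad E_P(t\sigma)^2=\tO(1),\\
E_P\left(\tfrac t2y^\top Qy\right)=\tfrac12(p+|\zeta|^2)+O(\nu(1+|\zeta|)),\qquad E_Py=Q^{-1}\eta/t+O(\nu).
\end{gather*}
Here $\nu=O(th^2)$, and $\nu=O(1/t)$ if $th^2\log^2t\leq1$.

It remains to compare $f_t$ with $\psi$.  On the set $\{t\sigma\leq\log^2t\}$, (\ref{taylor}) and Lemma~\ref{lem3} give
$$\frac{f_t}{f_t(x_j)}=\psi\,\{1+\tO(t^{-1/2})\},\qquad
\frac{t(m-\hat d)}{\tau}=\frac t2y^\top Qy+tb^\top z+\tO(t^{-1/2}),$$
and $|y|=\tO(t^{-1/2})$.  Off this set, $|\eta^\top y|$ and, within $U_j$, $|u_t-u_t(x_j)|$ are at most $C\sqrt{t\sigma\log t}=o(t\sigma)$.  So $\psi$ and, within $U_j$, $f_t/f_t(x_j)$ are at most $e^{-ct\sigma}$ there.  The $\mu_h$-integral of $(1+t\sigma)^2e^{-ct\sigma}$ over $\{t\sigma>\log^2t\}$ is smaller than any power of $1/t$.  The assertions now follow from the formulas for $P$.
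\end{proof}

For $\hat w\in\W$ we introduce the potential
$$K_t=\sum_j\hat w_j\log\frac{\hat w_j}{f_t(x_j)Z_j(t)},$$
with $0\log0=0$, and the quantities
$$\bar\kappa_t=\sum_j\hat w_j\kappa_j(th),\qquad N_t=\sum_j(W_j-\hat w_j)\kappa_j(th),\qquad G_t=\sum_jW_j|\zeta_j|^2.$$
Lemma~\ref{lem5} shows that $K_t$ is bounded below, and that displaced clusters force it to decrease.

\begin{lemma}
\label{lem5}
The distance from $W=(W_1,\ldots,W_J)$ to $\W$ is $\tO(t^{-1/2})$, and
\begin{gather}
\label{L}
G_t/3-C\delta_t\leq tL_t/\tau-\bar\kappa_t-N_t\leq G_t+C\delta_t,\\
\label{K}
K_t=\sum_j\hat w_j\log\frac{\hat w_j}{W_j}+\frac12\sum_j\hat w_j|\zeta_j|^2+O(\delta_t)\geq-C\delta_t,\\
\label{dK}
K_t-K_{t+1}\geq\frac{N_t+G_t/3-C\delta_t}{t}+ce_t^2.
\end{gather}
\end{lemma}

\begin{proof}
Since $|x-x_j|\leq C\sigma^{1/2}$ on $U_j$, Lemmas~\ref{lem3} and \ref{lem4} give
$$\Big\|\sum_jW_jA(x_j)-\hat M\Big\|\leq e_t+\tO(t^{-1/2})=\tO(t^{-1/2}).$$
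The first claim follows from Hoffman's (1952) theorem, by which the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.  (The span of the $A(x_j)$ is finite dimensional.)

For (\ref{L}), multiply (\ref{energy}) by $W_j$, sum, and use $C\delta_t|\zeta_j|\leq|\zeta_j|^2/6+O(\delta_t^2)$.  The equality in (\ref{K}) follows from (\ref{mass}), and its first sum is nonnegative because $\sum_jW_j\leq1$.  Finally, $-(\log Z_j)'(s)=\kappa_j(sh)/s$, which decreases in $s$.  Hence
$$K_t-K_{t+1}\geq\sum_j\hat w_j\log\rho_t(x_j)-\bar\kappa_t/t,$$
and (\ref{dK}) follows from (\ref{grow}) and (\ref{L}).
\end{proof}

Lemma~\ref{lem6} passes from the criterion to the stopping statistic.  Let $H$ be the Gram matrix with entries $\langle A(x_i),A(x_j)\rangle$, let $\mathcal{V}$ be its column space, and put $r_j(t)=-\langle A(x_j),\Delta_t\rangle$.  Limits are taken as $\delta_t\to0$, either with $h$ varying or with $h=0$ throughout.

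\begin{lemma}
\label{lem6}
Suppose that $te_t^2\to0$, that $\zeta_j\to0$ for all $j$, and that $W\to\hat w\in\W$ with all $\hat w_j>0$.  If the vector $\kappa(th)=(\kappa_j(th))_j$ always lies in $\mathcal{V}$, then $tr_j(t)=\tau\kappa_j(th)+o(1)$, and (\ref{stat}) holds.
\end{lemma}

\begin{proof}
The vector $r(t)$ is orthogonal to the kernel of $H$, so $v(t)=r(t)-\tau\kappa(th)/t$ lies in $\mathcal{V}$.  By (\ref{exp}), on $U_j$,
\begin{equation}
\label{local}
d_t-m=r_j-(m-\hat d)+O(e_t\sigma^{1/2}+e_t^2).
\end{equation}
By (\ref{energy}), $E_j\sigma=O(1/t)$.  Thus (\ref{local}) and Lemma~\ref{lem4} give
$$E_j(d_t-m)=v_j+o(1/t),\qquad E_j\{|x-x_j|\,|d_t-m|\}\leq CE_j(\sigma^{3/2}+e_t\sigma^{1/2})=o(1/t).$$
It follows from (\ref{alg}) that
$$\Delta_{t+1}-\Delta_t=\int A(x)\frac{d_t(x)-m}{m-\alpha_t}\dd\xi_t(x)=\frac{\sum_jW_jv_jA(x_j)}{m-\alpha_t}+o(1/t).$$
The derivative of $\kappa_j(sh)/s$ is $O(s^{-2})$, uniformly in $h$.  Taking inner products with the $A(x_i)$, we therefore get
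$$v(t+1)=\left\{I-\tau^{-1}H\,{\rm Diag}(\hat w)+o(1)\right\}v(t)+o(1/t).$$
For the inner product $\sum_j\hat w_jv_jv_j'$, the matrix $H\,{\rm Diag}(\hat w)$ is self-adjoint and nonnegative definite, with range $\mathcal{V}$.  Its entries are nonnegative and its row sums are $\langle A(x_i),\hat M\rangle=m$.  Its eigenvalues on $\mathcal{V}$ thus lie in $(0,m]$.  Because $\tau>m/2$, we obtain $|v(t+1)|\leq(1-c)|v(t)|+o(1/t)$ in the associated norm.  As $v$ is bounded, iterating from $\lceil t/2\rceil$ to $t$ yields $v(t)=o(1/t)$.

On $U_j$ we have $m-\hat d\geq c\sigma$, and some point of $\X_h$ has $\sigma\leq Ch^2$.  By (\ref{local}), the maximum of $d_t-m$ over $U_j\cap\X_h$ is $r_j+O(e_t^2+h^2)=r_j+o(1/t)$.  Outside $\bigcup_jU_j$ we have $d_t<m\leq\max_{\X_h}d_t$.  This proves (\ref{stat}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Under (C4), $\W=\{\hat w\}$, so $W-\hat w=\tO(t^{-1/2})$.  Hence $N_t$ and the first sum in (\ref{K}) are $O(\delta_t)$.  We may assume $W_j\geq3\hat w_j/4$, so that $G_t/3\geq K_t/2-C\delta_t$.  Then (\ref{dK}) becomes
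\begin{equation}
\label{rec}
K_{t+1}+ce_t^2\leq\left(1-\frac1{2t}\right)K_t+\frac{C\delta_t}{t}.
\end{equation}
Since $K_{t_0}$ is bounded uniformly in $h$, iteration gives
$$K_t\leq Ct^{-1/2}+C\sum_{s=t_0}^{t-1}\left(\frac st\right)^{1/2}\frac{\delta_s}{s}\leq C\delta_t.$$
By (\ref{K}), $|K_t|$ and $|\zeta_j|^2$ are $O(\delta_t)$.  From (\ref{L}), and by summing (\ref{rec}), we deduce
$$L_t=\frac{\tau\bar\kappa_t+O(\delta_t)}{t},\qquad \sum_{t/2\leq s<t}e_s^2\leq C\delta_t.$$
Let $n=\lceil t\delta_t^{1/2}\rceil$, which is at most $t/2$ when $\delta_t$ is small.  By (\ref{gl}) and monotonicity,
$$L_t+ce_t^2\leq g_t\leq\frac1n\sum_{s=t-n}^{t-1}g_s\leq\frac{\tau\bar\kappa_t}{t}+C\left(\frac n{t^2}+\frac{\delta_t}{n}\right)\leq\frac{\tau\bar\kappa_t+C\delta_t^{1/2}}{t}.$$
This proves (\ref{gap}) and shows that $te_t^2\to0$.  As $H$ is nonsingular, Lemma~\ref{lem6} gives (\ref{stat}).

Let $s^*$ be the asserted limit of $\epsilon T$.  For $s>s^*$ and $t=\lceil s/\epsilon\rceil$, we have $th^2\to0$, and the left side of (\ref{stat}) tends to $\tau\max_j\kappa_j(\gamma s)\leq s^*<s\leq t\epsilon$.  Hence $T\leq t$ eventually, and $\limsup\epsilon T\leq s^*$.  In particular $Th^2\to0$.  For fixed $t$, the iterate with $h=0$ has a density and so is not optimal, which means $\max d_t>m$.  By Lemma~\ref{lem1}, $T\to\infty$.  We may therefore apply (\ref{stat}) at $t=T$ to get
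$$\epsilon T\geq\tau\max_j\kappa_j(Th)+o(1).$$
The right side is at least $s^*+o(1)$.  For $\gamma=\infty$ this holds because $\kappa_j\geq p_j/2$, and otherwise because $\limsup Th\leq\gamma s^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
If $th^2\log^2t\leq1$, the same holds at all earlier times.  In this range the preceding proof and Lemma~\ref{lem6} give $r_j=O(1/t)$, $\eta_j=O(t^{1/2})$, $e_t+h=O(t^{-1/2})$ and $W-\hat w=\tO(t^{-1/2})$.  Define
$$\Psi_t=\Big(1+\sum_j\hat w_j\eta_j^\top Q_j^{-1}\eta_j\Big)^{1/2},\qquad
D_t=\frac1t\sum_j\hat w_j\sum_{i=1}^{p_j}(Q_j^{-1}\eta_j)_i\frac{\partial A}{\partial y_i}(x_j).$$
Expand $A$ about each $x_j$ to first order in $y$, with remainder $O(\sigma)$.  By (\ref{mean}),
\begin{equation}
\label{decomp}
\Delta_t=\sum_j(W_j-\hat w_j)A(x_j)+D_t+\tO(1/t).
\end{equation}
We have $\|D_t\|=O(\Psi_t/t)$, so inner products with the $A(x_i)$ give $H(W-\hat w)=\tO(\Psi_t/t)$.  Since $H$ is nonsingular, (\ref{decomp}) implies
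\begin{equation}
\label{small}
|W-\hat w|+e_t=\tO(\Psi_t/t).
\end{equation}
The inner product of (\ref{decomp}) with $\Delta_t$ now gives
$$\langle D_t,\Delta_t\rangle=e_t^2+\sum_j(W_j-\hat w_j)r_j+\tO(e_t/t)\geq-\tO(\Psi_t/t^2).$$
On the other hand $\nabla_y\hat d(x_j)=0$, so by (\ref{exp}),
$$\eta_j(t+1)-\eta_j(t)=\frac{\nabla_yd_t(x_j)}{d_t(x_j)-\alpha_t}=-\frac{\langle\nabla_yA(x_j),\Delta_t\rangle}{\tau}+O(e_tt^{-1/2}).$$
Therefore
$$\Psi_{t+1}^2-\Psi_t^2=-\frac{2t}{\tau}\langle D_t,\Delta_t\rangle+O(e_t)\leq\tO(\Psi_t/t).$$
Thus $\Psi_{t+1}-\Psi_t\leq\tO(1/t)$, and summation from $t_0$ yields $\Psi_t=\tO(1)$.  By (\ref{small}) and (\ref{mean}), both $W-\hat w$ and $\tilde x_j-x_j$ are $\tO(1/t)$.

It follows that $M(\tilde\xi_t)-\hat M=\tO(1/t)$, uniformly in $\theta$.  Also $m-\hat d(\tilde x_j)=\tO(t^{-2})$, because $z=0$ at $\tilde x_j$.  The argument for (\ref{gl}), applied to $\tilde\xi_t$, gives the bound on the criterion.
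\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Here $\kappa_j=k-p_j/2$ and $\delta_t=t^{-1/3}$.  Let $\W^*$ be the set of minimizers of $\sum_jw_j\kappa_j$ over $\W$, and let $\bar\kappa$ be the minimum.  Equivalently, $\W^*$ consists of the maximizers of $\sum_jw_jp_j$.  Take any $\hat w\in\W^*$.  The first claim of Lemma~\ref{lem5} gives $N_t\geq-C\delta_t$.  Since $\sum_t\delta_t/t<\infty$, (\ref{K}) and (\ref{dK}) imply that $K_t$ has a finite limit and that
$$\sum_t\left(\frac{|N_t|+G_t}{t}+e_t^2\right)<\infty.$$
By (\ref{gl}) and (\ref{L}), $\sum_t|g_t-\tau\bar\kappa/t|<\infty$.  For fixed $\beta\in(0,1)$, averaging over $\beta t\leq s<t$ and using monotonicity, we get $g_t\leq\tau\bar\kappa/(\beta t)+o(1/t)$.  Hence $\limsup tg_t\leq\tau\bar\kappa$.  But (\ref{gl}) and (\ref{L}) also give
$$tg_t\geq\tau(\bar\kappa+N_t)+cte_t^2-C\delta_t.$$
So $tg_t\to\tau\bar\kappa$, $N_t\to0$ and $te_t^2\to0$.  By (\ref{ut}), $\zeta_j\to0$ for all $j$.

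Because $N_t\to0$, every limit point of $W$ lies in $\W^*$.  By (\ref{K}), the sum $\sum_j\hat w_j\log(\hat w_j/W_j)$ has a finite limit for every $\hat w\in\W^*$.  If we choose $\hat w$ to be a limit point of $W$, this limit is zero, and so $W\to\hat w$.  Since $E_j\sigma\to0$, the designs $\xi_t$ converge weakly.  Finiteness of the limit for the other elements of $\W^*$ gives the claim about supports.

Suppose finally that all $\hat w_j>0$.  If $Hw=0$, then $\sum_jw_jA(x_j)=0$, and the inner product with $\hat M$ gives $\sum_jw_j=0$.  So $\hat w\pm sw\in\W$ for small $s$, and minimality forces $\sum_jw_j\kappa_j=0$.  Thus $\kappa\in\mathcal{V}$, and Lemma~\ref{lem6} gives (\ref{stat}).  The iteration count follows as in the proof of Theorem~\ref{thm1}.
\end{proof}

{\bf Remark 1.}  Under (C4), compactness shows that every nearly optimal design gives mass at least $\hat w_j/2$ to $U_j$.  By concavity, $\hat\phi-\phi(\xi)\geq\int(m-\hat d)\dd\xi$.  Hence every design on $\X_h$ has error at least $c\max_j{\rm dist}(x_j,\X_h)^2$, which is the comparison made after Theorem~\ref{thm2}.  The faces needed for merging can be read from the iterate.  Indeed, by Lemma~\ref{lem3}, for large $t$ the density $f_t$ decreases in each $z_l$ on a small $U_j$, so the heaviest point of a cluster lies on the face of $x_j$.

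{\bf Remark 2.}  Take $m=1$ and $a=0$, let $\Pi$ be the empirical distribution of a sample, and let $A(x,\theta)$ be the density of the observation $\theta$ under the mixture component $x$.  Algorithm~I is then the EM algorithm for a nonparametric mixing distribution, and the three theorems apply to it under the same conditions.  Our results do not cover degenerate or nonisolated maxima of $\hat d$, or times $t$ of order $h^{-2}$ and beyond.

\end{document}
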